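\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\Q}{{\sf Q}_\tau}
\newcommand{\hQ}{\widehat{\sf Q}_\tau}
\newcommand{\M}{{\sf M}}
\newcommand{\tr}{^{\intercal}}

\begin{document}

\title{A Short Proof of the Limit Theorem for\\ Nonparametric Dyadic Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bravo, Li and Li (2026) on the consistency and rate-adaptive asymptotic normality of local linear quantile regression with directed dyadic data. The assumptions are unchanged, and both the non-degenerate and the degenerate cases are covered. The estimator is linearized from the values of the quantile score at finitely many fixed points, so no expansion of the loss and no uniform approximation is needed. One projection lemma supplies every variance bound. Only first and second moments are computed, and the only central limit theorem used is Lindeberg's for bounded independent variables.

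\medskip
\noindent{\em Keywords}: Dyadic data, H\'ajek projection, Local linear smoothing, Quantile score.
\end{abstract}

\section{Introduction}\label{sec1}

Many economic outcomes belong to pairs of units. Trade between countries (Santos Silva and Tenreyro, 2006) and risk sharing between households (Fafchamps and Gubert, 2007) are familiar examples. Two pairs with a common member are usually dependent, and this dependence can alter both the convergence rate of an estimator and its limit distribution (Menzel, 2021).

Kernel methods have recently been adapted to such data. Graham, Niu and Powell (2021) obtain convergence rates for dyadic mean regression, and Graham, Niu and Powell (2024) prove a rate-adaptive central limit theorem for dyadic density estimation. For conditional quantiles, Hounyo and Lin (2026) treat linear models with two-way clustering, while Bravo, Li and Li (2026), henceforth BLL, extend the local linear estimator studied by Yu and Jones (1998) to directed dyads. The aim of this paper is to simplify the proof of the main result of BLL, their Theorem 1.

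The proof in BLL, which is the only one we know, has two stages. The first splits the loss into three terms by the identity of Knight (1998), analyzes each term, and appeals to the basic corollary of Hjort and Pollard (1993). That corollary rests in turn on the uniform convergence of convex random functions. The second stage splits the score into three further terms and applies a martingale central limit theorem, as in Graham, Niu and Powell (2024). Its Lyapunov and stability conditions are checked in each regime through third and fourth moments. Five technical lemmas support the argument.

We make three simplifications. First, we never expand the loss. Any minimizer satisfies a linear inequality involving the score, and this inequality at finitely many fixed points locates the minimizer (Lemma \ref{le:2}). Second, the smoothing bias and the curvature of the loss come out of a single expectation, so there is just one remainder to control. One variance bound (Lemma \ref{le:1}) handles this remainder, the score and the design. Third, we use no martingales. The leading term is a sum of small independent variables, indexed by nodes in the non-degenerate case and, given the covariates, by dyads in the degenerate case.

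The theorem is due to BLL and the tools are classical; our contribution is the shorter route. Locating an estimator through the sign of a monotone score goes back to Ghosh (1971) for sample quantiles, with multivariate developments by Jure\v{c}kov\'a (1977), Brown (1985) and Ritov (1987). Lemma \ref{le:2} is a counterpart, for scores, of the convexity arguments of Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993). Its proof is a finite version of a device of Minty (1962). Lemma \ref{le:1} uses the projection of Hoeffding (1948) and H\'ajek (1968), and its first variance bound is of the kind given in Theorem 3.1 of Graham, Niu and Powell (2021). Both lemmas are proved in full.

Section \ref{sec2} describes the model and the estimator, Section \ref{sec3} states the assumptions and the theorem, and Section \ref{sec4} concludes. Appendix A proves the theorem from the two lemmas in Appendix B.

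\section{Local linear estimation of dyadic quantiles}\label{sec2}

The outcomes follow the conditionally independent dyad model
\begin{equation}\label{eq2.1}
Y_{ij}=g(X_i,X_j,U_i,U_j,V_{ij}),\qquad 1\le i\ne j\le n,
\end{equation}
where $g$ is an unknown measurable function. The node attributes $(X_i,U_i)$ are i.i.d., and the shocks $V_{ij}$ are i.i.d.\ and independent of the node attributes. We observe $Y_{ij}$ and $X_i\in\mathbb R^{d_X}$. Put $W_{ij}=(X_i\tr,X_j\tr)\tr$ and $d_W=2d_X$.

Fix $\tau\in(0,1)$ and a point $w=(x_\circ\tr,x_\bullet\tr)\tr$. Let $\Q(\cdot)$ be the conditional $\tau$-quantile function of $Y_{ij}$ given $W_{ij}$, and write
\[
R_{ij}=Y_{ij}-\Q(W_{ij}),\qquad \rho_\tau(y)=y[\tau-I(y<0)],\qquad \psi_\tau(y)=I(y\le0)-\tau .
\]
For a kernel $K$ and a bandwidth $h$, let $K_h(\cdot)=h^{-d_W}K(\cdot/h)$. The estimator is $\hQ(w)=\widehat a$, where $(\widehat a,\widehat b)$ is any measurable choice of minimizer of
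\begin{equation}\label{eq2.2}
L_\tau(a,b)=\frac1{n(n-1)}\sum_{i\ne j}\rho_\tau\big(Y_{ij}-a-(W_{ij}-w)\tr b\big)K_h(W_{ij}-w).
\end{equation}

\section{Asymptotic theory}\label{sec3}

Let $f_X$ be the density of $X_i$, so that $W_{ij}$ has density $f_W(x,x')=f_X(x)f_X(x')$. Let $f_{Y|W}$ be the conditional density of $Y_{ij}$ given $W_{ij}$. The following conditions are those of BLL.

\begin{assumption}\label{ass:1}
The function $\Q(\cdot)$ is uniquely defined, bounded and twice continuously differentiable.
\end{assumption}

\begin{assumption}\label{ass:2}
{\rm(i)} The density $f_X$ is continuous, and it is positive at $x_\circ$ and $x_\bullet$.

{\rm(ii)} For $w'$ near $w$, the densities $f_{Y|W}(\cdot|w')$ have a common bound. The map $(y,w')\mapsto f_{Y|W}(y|w')$ is continuous near $(\Q(w),w)$, and $f_0:=f_{Y|W}(\Q(w)|w)>0$.
\end{assumption}

\begin{assumption}\label{ass:3}
{\rm(i)} The kernel $K$ is a continuous, symmetric probability density with compact support.

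{\rm(ii)} As $n\to\infty$, $h\to0$ and $nh^{d_X}\to\infty$.
\end{assumption}

\begin{remark}\label{re:1}
Assumption \ref{ass:3}(i) spells out that $K\ge0$. BLL leave this implicit and use it in their Lemma 5, where the loss is taken to be convex. It cannot simply be dropped. Let $K_0$ satisfy Assumption \ref{ass:3}(i) and take $K=2K_0-3^{-d_W}K_0(\cdot/3)$, which meets every requirement except nonnegativity. For $\chi(s)=\rho_\tau(-s_1)$, homogeneity gives $\int\chi K=-\int\chi K_0<0$. With $e_1$ the first coordinate vector,
\[
\lim_{\lambda\to\infty}\frac{L_\tau(0,\lambda e_1/h)}{\lambda}=\frac1{n(n-1)}\sum_{i\ne j}\chi\Big(\frac{W_{ij}-w}h\Big)K_h(W_{ij}-w).
\]
By Lemma \ref{le:1}, whose proof ignores the sign of $K$, the right side tends in probability to $f_W(w)\int\chi K<0$. So, with probability tending to one, this signed kernel yields no minimizer.
\end{remark}

With $\kappa=f_0f_W(w)$ and $\Q''$ the Hessian of $\Q$, define
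\begin{gather*}
b_\tau(w)=\frac12\int s\tr\Q''(w)s\,K(s)\,ds,\qquad
\sigma_n^2(w)=\frac{\nu_\tau(w)}{nh^{d_X}}+\frac{\nu^\dag_\tau(w)}{n(n-1)h^{d_W}},\\
\nu_\tau(w)=\frac{4h^{d_X}}{\kappa^2}\,\Cov(T^\circ_{12},T^\circ_{13}),\qquad
\nu_\tau^\dag(w)=\frac{\tau(1-\tau)f_W(w)}{\kappa^2}\int K^2(s)\,ds,
\end{gather*}
where $T^\circ_{ij}=\frac12[\psi_\tau(R_{ij})K_h(W_{ij}-w)+\psi_\tau(R_{ji})K_h(W_{ji}-w)]$. Note that $\nu_\tau(w)$ depends on $n$ through $h$ and need not converge.

\begin{theorem}[Bravo, Li and Li, 2026]\label{Th1}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold.

{\rm(i)} The estimator $\hQ(w)$ exists and converges in probability to $\Q(w)$.

{\rm(ii)} Assume also that $h^2=O(\sigma_n(w))$ and that one of the following holds:
\begin{itemize}
\item[\rm(a)] $\nu_\tau(w)$ is bounded away from zero;
\item[\rm(b)] the $R_{ij}$ are i.i.d.\ and independent of $\{(X_i,U_i)\}$, in which case $\nu_\tau(w)=0$.
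\end{itemize}
Then
\begin{equation}\label{eq3.1}
\sigma_n^{-1}(w)\big[\hQ(w)-\Q(w)-b_\tau(w)h^2\big]\stackrel{d}{\longrightarrow}{\sf N}(0,1).
\end{equation}
\end{theorem}

\begin{remark}\label{re:2}
(i) Both parts are read off from one expansion, (\ref{eqA.7}) below. It also gives the rate $O_P(h^2+(nh^{d_X})^{-1/2})$ in part (i). The global bounds in Assumptions \ref{ass:1} and \ref{ass:2}(ii) are not used.

(ii) The martingale of Graham, Niu and Powell (2024) allows node-level and dyad-level noise to be of the same order. This never happens in Theorem \ref{Th1}. Under (a), the node-level noise dominates because $nh^{d_X}\to\infty$, and under (b) it is absent. This is why independent summands suffice.
\end{remark}

\section{Conclusion}\label{sec4}

The limit theory for local linear dyadic quantile regression follows from a subgradient inequality, one Taylor expansion, one projection and Lindeberg's theorem. Dyadic dependence enters the linearization only through a variance bound at fixed parameter values, which lets the same argument serve at both convergence rates.

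\section*{Appendix A:\ Proof of the asymptotic result}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Write $d=d_X$, $m=nh^d$, $N=n(n-1)$, $\sigma_n=\sigma_n(w)$ and $\mathscr F_X=\sigma(X_1,X_2,\dots)$. For a scalar or vector array $\xi=(\xi_{ij})$, let
\[
\M(\xi)=\frac1N\sum_{i\ne j}\xi_{ij}K_{ij},\qquad K_{ij}=K_h(W_{ij}-w),\qquad S_{ij}=\frac{W_{ij}-w}h .
\]
In asymptotic statements $n$ is taken to be large, and $C$ denotes constants that do not depend on $n$. Lemma \ref{le:1} is applied to vectors one coordinate at a time.

We use Lindeberg's theorem in the following form (Billingsley, 1995, Theorem 27.2). {\em Suppose that each row of a triangular array consists of independent centered variables, bounded in absolute value by a constant $\eta_n\to0$, whose variances sum to $1+o(1)$. Then the row sums converge in distribution to ${\sf N}(0,1)$.}

\begin{proof}[\bf Proof of Theorem \ref{Th1}]
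(i) Set
\[
r=h^2+m^{-1}\ \text{ if (b) holds},\qquad r=h^2+m^{-1/2}\ \text{ otherwise},
\]
so that $r\to0$. As $K$ is a symmetric density, $\Sigma=\int ss\tr K(s)\,ds$ is positive definite, and $z(s)=(1,s\tr\Sigma^{-1/2})\tr$ satisfies $\int zz\tr K=I$. Every affine function $s\mapsto a+hs\tr b$ can be written as
\[
\ell_t(s)=\Q(w)+hs\tr\Q'(w)+r\,z(s)\tr t
\]
for exactly one $t\in\mathbb R^{d_W+1}$, and then $a=\Q(w)+rt_1$. In this parametrization the loss is $L(t)=\M\big(\rho_\tau(Y-\ell_t(S))\big)$. Define the normalized score
\[
G_n(t)=(\kappa r)^{-1}\,\M\big(\psi_\tau(Y-\ell_t(S))\,z(S)\big).
\]

\smallskip
\noindent{\em Step 1: existence and an inequality.} Since $\rho_\tau(y)=\max\{\tau y,(\tau-1)y\}$ and $K\ge0$, minimizing $L$ is a feasible linear program that is bounded below by zero. Hence a minimizer $\widehat t$ exists.

The same formula gives $\rho_\tau(y)\ge-\psi_\tau(x)y$ for all $x$ and $y$, with equality when $y=x$. Thus $\rho_\tau(y)-\rho_\tau(x)\ge\psi_\tau(x)(x-y)$. Taking $x=Y_{ij}-\ell_t(S_{ij})$ and $y=Y_{ij}-\ell_{\widehat t}(S_{ij})$ and applying $\M$, we get
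\begin{equation}\label{eqA.1}
\kappa r^2\,G_n(t)\tr(\widehat t-t)\le L(\widehat t\,)-L(t)\le0\qquad\text{for all }t.
\end{equation}

\smallskip
\noindent{\em Step 2: the score at a fixed point.} Fix $t$ and write
\[
\psi_\tau(Y_{ij}-\ell_t(S_{ij}))=\psi_\tau(R_{ij})+D_{ij},\qquad
D_{ij}=I(Y_{ij}\le\ell_t(S_{ij}))-I(Y_{ij}\le\Q(W_{ij})).
\]
The conditional law of $Y_{ij}$ is continuous, so $\E[\psi_\tau(R_{ij})|W_{ij}]=0$ when $K_{ij}\ne0$. Hence $\M(\psi_\tau(R)z(S))$ has mean zero, and Lemma \ref{le:1} with $\alpha=C$ and $\gamma=0$ gives
\begin{equation}\label{eqA.2}
\M\big(\psi_\tau(R)z(S)\big)=O_P(r).
\end{equation}

Put $q(s)=\frac12s\tr\Q''(w)s$. Since $h^2\le r$, Taylor's theorem gives
\[
\ell_t(s)-\Q(w+hs)=rz(s)\tr t-h^2q(s)+o(r)=O(r)
\]
uniformly on the support of $K$. By the continuity of $f_{Y|W}$, and with the same uniformity,
\begin{equation}\label{eqA.3}
\E[D_{12}|S_{12}=s]=\int_{\Q(w+hs)}^{\ell_t(s)}f_{Y|W}(y|w+hs)\,dy=f_0\big[rz(s)\tr t-h^2q(s)\big]+o(r).
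\end{equation}
Integrating against $z(s)K(s)f_W(w+hs)$ and using $\int zz\tr K=I$, we obtain
\begin{equation}\label{eqA.4}
\E\,\M\big(Dz(S)\big)=\kappa(rt-h^2\beta)+o(r),\qquad \beta=\int q(s)z(s)K(s)\,ds.
\end{equation}
Given $S_{12}$, the variable $D_{12}$ takes its values in $\{0,1\}$ or in $\{0,-1\}$. Therefore $\E[D_{12}^2|S_{12}]=|\E[D_{12}|S_{12}]|\le Cr$ when $K_{12}\ne0$, by (\ref{eqA.3}). Lemma \ref{le:1} with $\alpha=\gamma=Cr$ shows that each coordinate of $\M(Dz(S))$ has variance at most
\begin{equation}\label{eqA.5}
C\Big(\frac r{m^2}+\frac{r^2}m\Big)\le\frac{2Cr^2}m\ \text{ if (b) holds},\qquad
\frac{Cr}m\le\frac{Cr^2}{\sqrt m}\ \text{ otherwise}.
\end{equation}
Both bounds are $o(r^2)$. Combining (\ref{eqA.2}), (\ref{eqA.4}) and (\ref{eqA.5}), we have, for each fixed $t$,
\begin{equation}\label{eqA.6}
G_n(t)=t-t^*+o_P(1),\qquad t^*=r^{-1}\big[h^2\beta-\kappa^{-1}\M\big(\psi_\tau(R)z(S)\big)\big]=O_P(1).
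\end{equation}

\smallskip
\noindent{\em Step 3: linearization.} By (\ref{eqA.1}), (\ref{eqA.6}) and Lemma \ref{le:2}, $\widehat t=t^*+o_P(1)$. The first coordinates of $z$ and $\beta$ are $1$ and $b_\tau(w)$, so
\begin{equation}\label{eqA.7}
\hQ(w)-\Q(w)=b_\tau(w)h^2-\kappa^{-1}\M(\psi_\tau(R))+o_P(r).
\end{equation}
The right side is $O_P(r)=o_P(1)$, which proves (i).

\medskip
(ii) Apply Lemma \ref{le:1} to $\xi_{ij}=\psi_\tau(R_{ij})$, for which $T_{ij}=T^\circ_{ij}$ and $\mu=\gamma=0$. It gives $\nu_\tau(w)=4h^d\,\E A_1^2/\kappa^2\ge0$, with equality under (b). Hence $1/m=O(\sigma_n)$ in both cases, and $m^{-1/2}=O(\sigma_n)$ under (a). As $h^2=O(\sigma_n)$, we have $r=O(\sigma_n)$. By (\ref{eqA.7}) and the symmetry of the normal law, it remains to show that
\begin{equation}\label{eqA.8}
(\kappa\sigma_n)^{-1}\M(\psi_\tau(R))\stackrel d\longrightarrow{\sf N}(0,1).
\end{equation}

Under (a), $1/m=o(\sigma_n)$. By (\ref{eqB.1}), the left side of (\ref{eqA.8}) equals
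\[
\sum_{i=1}^n\frac{2A_i}{n\kappa\sigma_n}+o_P(1).
\]
The summands are independent and centered, and they are bounded by $C/(m\sigma_n)\to0$. Their variances add up to $\nu_\tau(w)/(m\sigma_n^2)$, which tends to one because $\sigma_n^2-\nu_\tau(w)/m=O(m^{-2})=o(\sigma_n^2)$. Lindeberg's theorem gives (\ref{eqA.8}).

Under (b), the left side of (\ref{eqA.8}) is the sum of the variables $\psi_\tau(R_{ij})K_{ij}/(N\kappa\sigma_n)$. Given $\mathscr F_X$, they are independent and centered, and they are bounded by $C/(m^2\sigma_n)\to0$. Since $\sigma_n^2=\nu_\tau^\dag(w)/(Nh^{2d})$, their conditional variances add up to
\[
v_n=\frac{\tau(1-\tau)}{N^2\kappa^2\sigma_n^2}\sum_{i\ne j}K_{ij}^2=\frac{\M(K(S))}{f_W(w)\int K^2}.
\]
Now $\E v_n\to1$ by the continuity of $f_W$, and $\Var(v_n)\le C/m$ by Lemma \ref{le:1}. Thus every subsequence has a further subsequence along which $v_n\to1$ almost surely. Along it, by Lindeberg's theorem, the conditional distribution function of the sum converges almost surely to the standard normal one. Taking expectations gives (\ref{eqA.8}) along that subsequence, and hence along the whole sequence.
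\end{proof}

\section*{Appendix B:\ Two lemmas with proofs}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{lemma}\label{le:1}
Let Assumptions \ref{ass:2}(i) and \ref{ass:3} hold, and let $\xi_{ij}=\xi_n(W_{ij},R_{ij})$ be real-valued. Suppose that $\E[\xi_{12}^2|W_{12}]\le\alpha$ and $|\E[\xi_{12}|W_{12}]|\le\gamma$ when $K_{12}\ne0$, where the numbers $\alpha$ and $\gamma$ may depend on $n$. Put
\[
T_{ij}=\tfrac12(\xi_{ij}K_{ij}+\xi_{ji}K_{ji}),\qquad A_i=\E[T_{ij}|X_i,U_i],\qquad \mu=\E T_{12}.
\]
Then $\Var(A_1)=\Cov(T_{12},T_{13})$ and
\begin{equation}\label{eqB.1}
\M(\xi)=\mu+\frac2n\sum_{i=1}^n(A_i-\mu)+\Delta,\qquad \E\Delta^2\le\frac{C\alpha}{m^2}.
\end{equation}
Moreover:
\begin{itemize}
\item[\rm(i)] $\Var(\M(\xi))\le C\alpha/m$;
\item[\rm(ii)] under (b), $\E A_1^2\le C\gamma^2h^{-d}$ and $\Var(\M(\xi))\le C(\alpha/m^2+\gamma^2/m)$;
\item[\rm(iii)] if $|\xi_{ij}|\le1$, then $|A_i|\le Ch^{-d}$.
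\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le:1}]
Let $B$ be the union of the closed balls of radius $ch$ about $x_\circ$ and $x_\bullet$, where $c$ bounds the norm on the support of $K$. Then
\begin{equation}\label{eqB.2}
{\sf P}(X_1\in B)\le Ch^d,\qquad |K_{ij}|\le Ch^{-2d}I(X_i\in B)I(X_j\in B).
\end{equation}
This gives (iii), and also $\E T_{12}^2\le\alpha\E K_{12}^2\le C\alpha h^{-2d}$.

Since $\M(\xi)$ is the average of the $T_{ij}$ over $i<j$, the term $\Delta$ is the average of $\Delta_{ij}=T_{ij}-A_i-A_j+\mu$. Each $\Delta_{ij}$ has mean zero given the attributes of either of its nodes. Two different $\Delta_{ij}$ are either independent, or conditionally independent given the attributes of their common node. They are therefore uncorrelated, and Jensen's inequality yields
\[
\E\Delta^2=\frac2N\,\E\Delta_{12}^2\le\frac CN\,\E T_{12}^2\le\frac{C\alpha}{m^2}.
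\]

The same conditional independence gives $\E A_1^2=\E[T_{12}T_{13}]$, and hence $\Var(A_1)=\Cov(T_{12},T_{13})$. Here $T_{12}T_{13}$ is an average of four products such as $\xi_{12}\xi_{31}K_{12}K_{31}$. By (\ref{eq2.1}), the law of $\xi_{ij}$ given $\mathscr F_X$ is its law given $W_{ij}$. So, when $K_{12}K_{31}\ne0$, the quantity $|\E[\xi_{12}\xi_{31}|\mathscr F_X]|$ is at most $\alpha$ by the Cauchy--Schwarz inequality. Under (b) it is at most $\gamma^2$, because the two factors are independent given $\mathscr F_X$. Also, $\E|K_{12}K_{31}|\le Ch^{-d}$ by (\ref{eqB.2}). The other three products obey the same bounds. Thus $\E A_1^2\le C\alpha h^{-d}$ in general, and $\E A_1^2\le C\gamma^2h^{-d}$ under (b). Parts (i) and (ii) now follow from $\Var(\M(\xi))\le8\E A_1^2/n+2\E\Delta^2$.
\end{proof}

\begin{lemma}\label{le:2}
Let $G_n:\mathbb R^p\to\mathbb R^p$ be random maps, and let $\widehat t_n$ and $t_n^*$ be random vectors with $t_n^*=O_P(1)$. Suppose that, for each fixed $t$,
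\[
G_n(t)\tr(\widehat t_n-t)\le0\qquad\text{and}\qquad G_n(t)=t-t_n^*+o_P(1).
\]
Then $\widehat t_n-t_n^*=o_P(1)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{le:2}]
Fix $\epsilon,c>0$ and a finite set $\mathscr T$ that comes within $\epsilon$ of every point of the ball $\{\|t\|\le c+6\epsilon\}$. Consider the event that $\|t_n^*\|\le c$ and $\|G_n(t)-(t-t_n^*)\|\le\epsilon$ for all $t\in\mathscr T$.

On this event, suppose that $\widehat t_n-t_n^*=\lambda u$ with $\|u\|=1$ and $\lambda\ge9\epsilon$. Choose $t\in\mathscr T$ within $\epsilon$ of $t_n^*+6\epsilon u$. Then
\[
G_n(t)=6\epsilon(u+u_1),\qquad \widehat t_n-t=(\lambda-6\epsilon)(u+u_2),\qquad \|u_1\|,\|u_2\|\le\tfrac13 .
\]
Since $(u+u_1)\tr(u+u_2)\ge1-\frac13-\frac13-\frac19>0$, this contradicts $G_n(t)\tr(\widehat t_n-t)\le0$. As $\mathscr T$ is finite, it follows that
\[
\limsup_{n\to\infty}{\sf P}\big(\|\widehat t_n-t_n^*\|\ge9\epsilon\big)\le\limsup_{n\to\infty}{\sf P}\big(\|t_n^*\|>c\big).
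\]
Letting $c\to\infty$ completes the proof.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Billingsley, P. (1995). {\em Probability and Measure}, 3rd edition. Wiley.

Bravo, F., Li, D. and Li, Z. (2026). Nonparametric dyadic quantile regression. arXiv:2610.25009.

Brown, B. M. (1985). Multiparameter linearization theorems. {\em Journal of the Royal Statistical Society, Series B} 47, 323--331.

Fafchamps, M. and Gubert, F. (2007). The formation of risk sharing networks. {\em Journal of Development Economics} 83, 326--350.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. {\em Annals of Mathematical Statistics} 42, 1957--1961.

Graham, B. S., Niu, F. and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Graham, B. S., Niu, F. and Powell, J. L. (2024). Kernel density estimation for undirected dyadic data. {\em Journal of Econometrics} 240; arXiv:1907.13630.

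H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. {\em Annals of Mathematical Statistics} 39, 325--346.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\em Annals of Mathematical Statistics} 19, 293--325.

Hounyo, U. and Lin, J. (2026). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376.

Jure\v{c}kov\'a, J. (1977). Asymptotic relations of $M$-estimates and $R$-estimates in linear regression model. {\em Annals of Statistics} 5, 464--472.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. {\em Annals of Statistics} 26, 755--770.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. {\em Econometrica} 89, 2143--2188.

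Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. {\em Duke Mathematical Journal} 29, 341--346.

Niemiro, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. {\em Annals of Statistics} 20, 1514--1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\em Econometric Theory} 7, 186--199.

Ritov, Y. (1987). Tightness of monotone random fields. {\em Journal of the Royal Statistical Society, Series B} 49, 331--333.

Santos Silva, J. M. C. and Tenreyro, S. (2006). The log of gravity. {\em Review of Economics and Statistics} 88, 641--658.

Yu, K. and Jones, M. C. (1998). Local linear quantile regression. {\em Journal of the American Statistical Association} 93, 228--237.

\endgroup
\end{document}
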